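# Shapley Fairness in Sequential Diffusion Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a diffusion auction, buyers bid and also invite their neighbors. Such an auction is $\epsilon$-Shapley fair if each truthful buyer's expected utility lies between an $\epsilon$ fraction of her Shapley contribution and all of it. The auction proposed for this goal by Gu, Ge, Zhang and Zhao needs a buyer's invitees to bid before it decides what she wins. We ask how fair an auction can be if it is *sequential*, meaning that each buyer's allocation is final before her invitations go out. Rewards may be paid later, and the seller may run a deficit.

For $n$ buyers, with $n$ known, and any number of identical items with diminishing marginal values, the best fairness of an incentive compatible sequential auction is
$$\frac{1+o(1)}{\ln n\,\ln\ln n}.$$
It is attained by the *Invasion Diffusion Auction* (IDA), which explores the network by invasion percolation. A polynomial-time variant loses a factor of at most four. For heterogeneous items, at least four buyers, and any domain of monotone valuations containing the additive ones, positive fairness is attainable by an incentive compatible sequential auction exactly when all valuations in the domain are gross substitutes.

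## 1 Introduction

A seller in a social network can reach distant buyers only if nearer buyers pass on the news. Diffusion auctions, introduced by Li et al. (2017), make it a dominant strategy to do so. Gu et al. (2024) proposed that each buyer's utility should also reflect her contribution to welfare, measured by the Shapley value. Their Permutation Diffusion Auction (PDA) is $\max\{\frac1{k+1},\frac1n\}$-Shapley fair for $k$ identical items and $n$ buyers.

PDA processes buyers one at a time and never revises a decision. However, its order is a uniform permutation, in which a buyer may precede the only person who can invite her. It therefore cannot be run as the news spreads. A buyer must invite her neighbors before knowing what she has won, and she may lose the item to one of them.

This suggests a question: *how much Shapley fairness is possible if each buyer's allocation is final before her invitations are sent?*

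The difficulty is that the seller cannot tell an intermediary from a dead end. If a higher bidder stands behind a buyer, her contribution comes from her invitation and can be paid in cash. If nobody does, it comes from her own valuation. She must then be given a chance to buy, since a buyer with no valuation could otherwise claim the same cash. A sequential seller has to prepare for the second case at every step, using a limited stock. We determine the cost of doing so, including its leading constant.

### 1.1 Our Contributions

Throughout, the seller knows $n$, utilities are taken in expectation, and, as with PDA, a deficit is allowed.

1. For identical items with diminishing marginal values, we give a sequential auction, IDA, that is incentive compatible, individually rational and $\frac{1-o(1)}{\ln n\ln\ln n}$-Shapley fair. The guarantee is independent of $k$, so it exceeds that of PDA once $k$ is much larger than $\ln n\ln\ln n$.
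2. In the same setting, we prove that no incentive compatible sequential auction is better by more than a factor $1+o(1)$.
3. For $k$ heterogeneous items with gross substitutes valuations, we obtain fairness $\Omega(1/(k\log n\log\log n))$. If the domain contains the additive valuations and one monotone valuation that is not gross substitutes, no incentive compatible sequential auction has positive fairness, already with four buyers.

### 1.2 Related Work

**Diffusion Auctions.** The mechanism of Li et al. (2017) rewards cut-points of the network, and Zhang, Zhao and Zhang (2020) extend rewards to further buyers. Zhang et al. (2026) study randomized diffusion auctions. For several items, Liu, Lian and Zhao (2023) allocate layer by layer. The closest model to ours is the graph exploration framework of Fang et al. (2023), whose unit-demand mechanism MUDAN is sequential in our sense. Gu et al. (2024) observe that MUDAN is not Shapley fair.

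**Shapley Value as a Benchmark.** Our fairness notion is that of Gu et al. (2024), as is the idea of pricing a buyer against her predecessors in a random order. Lindsay (2018) gives a Shapley-based payment rule that is not truthful. Bei et al. (2026) prove a tight $\Theta(\ln n)$ approximation of Shapley values for divisible goods without money. They scale down the bundles that agents would receive on arrival in a random order, and we scale an analogous quantity. Their harmonic bound uses that a newcomer's bundle belongs to an efficient allocation determined by the set of agents present. This fails here, because a newcomer's demand must ignore the buyers she connects.

**Tools.** Our exploration rule is invasion percolation (Wilkinson and Willemsen 1983). The integral form of the Shapley value is due to Owen (1972). Dividing an offer probability by the probability that stock remains is a standard device in online rounding; see Alaei (2014). Conditioning on a set of predecessors while leaving their order random follows Kesselheim et al. (2013). Our impossibility for complements is modeled on the maximal-domain arguments of Ausubel and Milgrom (2002).

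## 2 Preliminaries

A seller $s$ has $k$ identical items. There is a set $N$ of $n\ge3$ buyers, some of whom may be unreachable, so it is enough for the seller to know an upper bound on their number. Buyer $i$ has a private type $\theta_i=(v_i,r_i)$, where $r_i$ is her set of neighbors. Her valuation has $v_i(0)=0$ and nonnegative, non-increasing marginal values.

She reports $\theta'_i=(v'_i,r'_i)$ with $r'_i\subseteq r_i$, and we say that she *names* the members of $r'_i$. The seller names all her own neighbors. Information passes from $i$ to $j$ only if $i$ names $j$, so the reports define a directed graph.

A mechanism chooses quantities $\pi_i$ with $\sum_i\pi_i\le k$ and payments $p_i\in\mathbb R$, possibly at random, ignoring buyers unreachable from $s$. Buyer $i$'s utility is $u_i=\mathbb E[v_i(\pi_i)-p_i]$. The mechanism is *incentive compatible* (IC) if reporting $\theta_i$ maximizes $u_i$ whatever the others report. It is *individually rational* (IR) if doing so always gives $u_i\ge0$.

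We write $S+i$ and $S-i$ for adding and removing an element. Given the reports, for $B,S\subseteq N$ let

- $F(B)$ be the set of buyers reachable from $s$ by directed paths inside $B+s$;
- $\partial S$ be the set of buyers outside $S$ named by a member of $S+s$;
- $w(S)$ be the largest reported welfare from allocating the items within $S$, disregarding the network.

Note that $\partial F(B)$ is disjoint from $B$.

The *Shapley contribution* $\phi_i$ is the Shapley (1953) value of $i$ in the game on $N+s$ in which $B+s$ is worth $w(F(B))$ and coalitions without $s$ are worth zero. To express it, give each agent $j\in N+s$ an independent uniform *label* $t_j\in[0,1]$. Put
$$B_i=\{j\in N:t_j<t_i\},\qquad S_i=F(B_i),\qquad T_i=F(B_i+i).$$
Let $A_i$ be the event that $t_s<t_i$ and $i\in\partial S_i$. Outside $A_i$, buyer $i$ adds nothing to the agents with smaller labels. Hence
$$\phi_i=\mathbb E\big[\mathbf 1_{A_i}\,(w(T_i)-w(S_i))\big].\tag{1}$$

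**Definition 1** (Gu et al. 2024). For $\epsilon\in(0,1]$, a mechanism is *$\epsilon$-Shapley fair* ($\epsilon$-SF) if every truthful buyer has $\epsilon\phi_i\le u_i\le\phi_i$, on every network and for all reports of the others.

**Definition 2.** A mechanism is *sequential* if it can be run as follows. Initially the seller's neighbors are *invited*. Using only its random coins and the reports collected so far, the mechanism repeatedly either collects the report of an invited buyer or *settles* a buyer who has reported. Settling $i$ fixes $\pi_i$ permanently, and then the buyers she names become invited. Buyers never settled receive no items. Payments may be completed at the end.

Deferred payments are necessary, because whether a buyer with zero valuation contributes anything depends on her invitees' bids. Our impossibility theorems use only the following consequence of Definition 2.

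> **Locality.** If $i\notin J\subseteq N$ and no agent outside $J+i$ names a member of $J$, then the distribution of $\pi_i$ does not depend on the reports of $J$.

Indeed, no member of $J$ is invited before $i$ is settled.

*Remark.* PDA is not sequential. On the path $s\to1\to2$ with one item and $v_1=1$, buyer 1 wins with probability $1/2$ if $v_2=0$, and with probability $1/6$ if $v_2=3$.

## 3 Invasion Diffusion Auction

We define IDA, establish its incentive and fairness properties, and then show that its fairness is asymptotically optimal among IC sequential auctions.

### 3.1 The Definition of IDA

IDA always visits the invited, unvisited buyer with the smallest label. A buyer is a *record* if her label exceeds $t_s$ and the labels of all buyers visited before her. Only records can buy or be rewarded. The parameters are
$$\delta=\frac1{1+\sqrt{\ln n}},\qquad h=\lceil\delta k\rceil,$$
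$$\Lambda=1+\frac{\ln n+\frac2\delta\ln\frac1\delta}{1-\delta}\,(1+\ln\ln n),\qquad \alpha=\frac1{1+\Lambda}.$$
Thus $\Lambda=(1+o(1))\ln n\ln\ln n$ and $\alpha\le\frac12$.

The market is *open* while fewer than $h$ items have been sold. For $S\subseteq N$, let $P_S(m)$ be the decrease in $w(S)$ when the supply falls from $k$ to $k-m$. Both $w$ and $P_S$ are computed from the original supply, regardless of past sales.

> **Algorithm 1: Invasion Diffusion Auction (IDA)**
>
> Draw $t_s$, and draw each buyer's label when she is first invited. While some invited buyer is unvisited:
>
> 1. Let $S$ be the set of visited buyers. Visit the buyer $i\in\partial S$ with the smallest label and collect her report.
> 2. If $i$ is a record and the market is open, make her an *offer* with probability $\alpha/a(S)$. She then receives the smallest quantity $m$ that maximizes $v'_i(m)-P_S(m)$ within the remaining stock, and pays $P_S(m)$. Without an offer she receives no items.
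> 3. Settle $i$ and invite the buyers she names.
>
> Each record $i$ is also paid $\alpha\,(w(T-i)-w(S))$. Here $S$ is the set visited before her, and $T$ is the set visited before the next record, or by the end if there is none.

It remains to define $a(S)$. For a set with $F(S)=S$, the *run on $S$* is the execution, with the same parameters, in which all names outside $S$ are ignored. Let $a(S)$ be the probability that this run ends with the market open. It depends only on the reports of $S$ and on the values $a(S')$ for $S'\subsetneq S$, with $a(\emptyset)=1$. Proposition 2 below shows that $a(S)\ge\alpha$, so Step 2 is well defined.

The visiting order is chosen so that it reveals the coalitions appearing in (1).

**Lemma 1.** *Buyer $i$ is a record if and only if $A_i$ occurs. In that case, the sets $S$ and $T$ in her reward are $S_i$ and $T_i$.*

*Proof.* Let $C_x=F(\{j\in N:t_j\le x\})$, and suppose the visited set is a proper subset of $C_x$. On a path inside $C_x+s$ from $s$ to an unvisited member, the first unvisited buyer is invited. So the next buyer visited has label at most $x$. She is named by a member of $C_x+s$, and hence lies in $C_x$. Thus every $C_x$ is an initial segment of the visiting order. In particular, so are $S_i$ and $T_i$.

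If $A_i$ occurs, then $i$ has the smallest label in $\partial S_i$. She is therefore visited directly after $S_i$ and is a record. The other members of $T_i$ have smaller labels and all members of $\partial T_i$ have larger ones. So the next record, if any, comes directly after $T_i$.

Conversely, if $i$ is a record, then $t_s<t_i$ and all earlier buyers lie in $S_i$. One of them or the seller names $i$, so $A_i$ occurs. ∎

**Example 1.** Sell one item on the path $s\to1\to2$, with values $1$ and $3$. Buyer 1 is a record with probability $1/2$, and an offer is then worth $1$ to her. With probability $1/3$ she has the largest of the three labels and is paid $3\alpha$. Thus $u_1=\frac32\alpha$, while $\phi_1=\frac76$. Buyer 2 is a record with probability $1/3$. Given this, the item remains with probability $a(\{1\})=1-\alpha/2$, and Step 2 cancels this factor. Thus $u_2=\frac23\alpha$, while $\phi_2=\frac23$.

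### 3.2 IC and IR Analysis

**Theorem 1.** *IDA is IR and IC, even for each fixed outcome of its random choices.*

*Proof.* Fix all labels and one uniform coin per buyer for Step 2. The run does not use $i$'s report before visiting her. Hence her report does not affect whether she is a record, whether she gets an offer, the prices, or the stock she faces.

**IR.** Buying nothing is free, and the reward is nonnegative because $S_i\subseteq T_i-i$.

**IC.** Her purchase does not depend on $r'_i$, and reporting $v_i$ selects her best available quantity. Her reward $\alpha(w(T_i-i)-w(S_i))$ does not depend on $v'_i$. Naming more neighbors can only enlarge $T_i$, so reporting $r_i$ maximizes the reward. ∎

### 3.3 Fairness Analysis

**Theorem 2.** *For all $n\ge3$ and any number of identical items with diminishing marginal values, every truthful buyer in IDA has*
$$(1-\delta)\alpha\,\phi_i\le u_i\le2\alpha\,\phi_i.$$
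*In particular, IDA is $\frac{1-o(1)}{\ln n\ln\ln n}$-SF, with the $o(1)$ independent of $k$.*

The increment $P_S(m)-P_S(m-1)$ is the $(k-m+1)$-th largest marginal value in $S$, or zero if $S$ is empty. So $v'_i(m)-P_S(m)$ is concave in $m$. For $i\notin S$, its maximum over $0\le m\le k$ is $w(S+i)-w(S)$. Let $D_i(S)$ be the smallest maximizer. With $\zeta(m)=\min\{1,m/h\}$, define the *load*
$$L=\sum_{i\in N}\mathbb E\big[\mathbf 1_{A_i}\,\zeta(D_i(S_i))\big].$$

The theorem rests on two propositions. The first bounds the load, and the second shows that the stock then suffices.

**Proposition 1.** *On every network and for all reports, $L\le\Lambda$.*

**Proposition 2.** *We have $a(S)\ge\alpha$ whenever $F(S)=S$. Conditional on $A_i$ and $S_i=S$, buyer $i$ gets an offer with probability exactly $\alpha$.*

The main step is a lemma about arbitrary directed graphs. If a weight vector is chosen from a small family and is light inside a random cluster, then it cannot be heavy, on average, on the cluster's boundary.

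**Lemma 2.** *Let $\mathcal Z\subseteq[0,1]^N$ be finite. For every $C\subseteq N$, let $z^C\in\mathcal Z$ satisfy $\sum_{i\in C}z^C_i\le c$. Then for every $\gamma\in(0,1)$,*
$$\sum_{i\in N}\mathbb E\big[\mathbf 1_{A_i}z_i^{S_i}\big]\le1+K(1+\ln\ln n),\qquad K=\frac{\ln|\mathcal Z|+c\ln(1/\gamma)}{1-\gamma}.$$

*Proof.* Fix $t\in(0,1)$ and put $q=1-t$. Let $B$ contain each buyer independently with probability $t$. Set $C=F(B)$ and $Y=\sum_{i\in\partial C}z_i^C$.

Given $t_i=t$, the set $B_i$ is distributed as $B$ conditioned on $i\notin B$, and independently $t_s<t_i$ has probability $t$. Since $i\in\partial C$ implies $i\notin B$,
$$H(t):=\sum_i\mathbb E\big[\mathbf 1_{A_i}z_i^{S_i}\mid t_i=t\big]=\frac tq\,\mathbb E[Y].\tag{2}$$

Let $\lambda=(1-\gamma)\ln(1/q)$ and $\mu=\ln(1/\gamma)$. Then
$$qe^{\lambda y}+te^{-\mu y}\le1\qquad\text{for }0\le y\le1.\tag{3}$$
Indeed, the left side is convex in $y$ and equals $1$ at $y=0$. At $y=1$ it equals $(1-t)^\gamma+\gamma t$, which is at most $1$ by Bernoulli's inequality.

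For a fixed $z\in\mathcal Z$, define
$$X_z=\exp\Big(\lambda\sum_{i\in\partial C}z_i-\mu\sum_{i\in C}z_i\Big).$$
Reveal membership in $B$ one buyer at a time. At each step choose an unrevealed buyer named by $s$ or by a buyer already found in $B$, and stop when there is none. The buyers found in $B$ form $C$, and those found outside form $\partial C$. By (3), each step contributes to $X_z$ a factor of conditional mean at most $1$. Hence $\mathbb E[X_z]\le1$.

Now $e^{\lambda Y-\mu c}\le X_{z^C}\le\sum_{z\in\mathcal Z}X_z$. Jensen's inequality gives $\lambda\,\mathbb E[Y]-\mu c\le\ln|\mathcal Z|$, that is,
$$\mathbb E[Y]\le\frac K{\ln(1/q)}.$$
Use this in (2) when $q\ge1/n$, and use $H(t)\le n$ otherwise. Substituting $q=e^{-x}$,
$$\int_0^1H(t)\,dt\le1+K\int_0^{\ln n}\frac{1-e^{-x}}x\,dx\le1+K(1+\ln\ln n).\qquad∎$$

*Proof of Proposition 1.* List all $nk$ reported marginal values in non-increasing order, breaking ties in a fixed way. For $1\le j\le n$, let $d_i^j$ be the number of the first $jk$ entries that belong to $i$. Let $\mathcal Z$ consist of the vectors $(\zeta(d_i^j))_{i\in N}$, so that $|\mathcal Z|\le n$.

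For nonempty $C$, choose the least $j$ such that $C$ owns at least $k$ of the first $jk$ entries. For empty $C$, choose $j=n$. Let $z^C$ be the corresponding vector. In both cases $C$ owns fewer than $2k$ of these entries, so
$$\sum_{i\in C}z_i^C\le\frac{2k}h\le\frac2\delta.$$

We claim that $D_i(C)\le d_i^j$ for $i\notin C$. If $C$ is empty, then $d_i^j=k$. Otherwise, each of $i$'s first $D_i(C)$ marginal values strictly exceeds its marginal price, because $D_i(C)$ is the smallest maximizer of a concave function. That price is at least the $k$-th largest marginal value in $C$, which is among the first $jk$ entries. This proves the claim.

Thus $\zeta(D_i(S_i))\le z_i^{S_i}$, and Lemma 2 with $c=2/\delta$ and $\gamma=\delta$ gives $L\le\Lambda$. ∎

*Proof of Proposition 2.* Let $F(S)=S$ and $i\in\partial S$. The event that $A_i$ occurs and $S_i=S$ says exactly that all labels in $S+s$ are below $t_i$ and all labels in $\partial S-i$ are above it. Given this event, the relative order of the labels in $S+s$ is uniform. The execution before $i$ is therefore distributed as the run on $S$, and the market is open at her visit with probability $a(S)$.

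Consequently, once $a(S')\ge\alpha$ is known for all $S'\subseteq S$ with $F(S')=S'$, her conditional offer probability is $a(S)\cdot\alpha/a(S)=\alpha$.

We prove $a(S)\ge\alpha$ by induction on $|S|$. The run on $S$ uses $a$ only at proper subsets of $S$, so all its conditional offer probabilities equal $\alpha$. A buyer with an offer takes at most $D_i(S_i)$ items. If the market closes, then $\sum_i\zeta(\pi_i)\ge1$. Applying Proposition 1 to the network of this run,
$$1-a(S)\le\mathbb E\Big[\sum_i\zeta(\pi_i)\Big]\le\alpha\Lambda=1-\alpha.\qquad∎$$

*Proof of Theorem 2.* On $A_i$, define the gains from $i$'s valuation and from her invitations by
$$g_i=w(S_i+i)-w(S_i),\qquad \rho_i=w(T_i-i)-w(S_i).$$
We have $w(S)=\int_0^\infty\min\{k,\nu_S(x)\}\,dx$, where $\nu_S(x)$ counts the marginal values in $S$ above $x$. So $w$ is monotone and submodular, which gives
$$\max\{g_i,\rho_i\}\le w(T_i)-w(S_i)\le g_i+\rho_i.\tag{4}$$

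An open market has at least $k-h+1>(1-\delta)k$ items left. The function $v_i(m)-P_{S_i}(m)$ is concave, vanishes at $0$, and has maximum $g_i$ over $0\le m\le k$. An offer is therefore worth between $(1-\delta)g_i$ and $g_i$. By Lemma 1 and Proposition 2,
$$(1-\delta)\alpha\,\mathbb E[\mathbf 1_{A_i}(g_i+\rho_i)]\le u_i\le\alpha\,\mathbb E[\mathbf 1_{A_i}(g_i+\rho_i)].$$
By (1) and (4), this expectation lies between $\phi_i$ and $2\phi_i$. Finally, $2\alpha\le1$. ∎

*Remark (polynomial time).* Computing $a(S)$ from its definition takes exponential time. Instead, use $\beta=1/(2\Lambda)$ both as the probability in Step 2 and as the factor in the reward. Theorem 1 is unaffected. With $a(S)$ now referring to this variant, the conditional offer probability is $\beta a(S)\le\beta$. The proof of Proposition 2 then gives $a(S)\ge1-\beta\Lambda=\frac12$. Hence
$$\frac{1-\delta}{4\Lambda}\,\phi_i\le u_i\le2\beta\,\phi_i\le\phi_i.$$
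This variant only sorts labels and marginal values, so it runs in time polynomial in $n$ and $k$.

### 3.4 Optimality Analysis

**Theorem 3.** *For any number of identical items with diminishing marginal values, every IC and $\epsilon$-SF sequential auction has*
$$\epsilon\le\frac{1+o(1)}{\ln n\ln\ln n},$$
*with the $o(1)$ independent of $k$.*

We use a network that narrows slowly while its bids increase. When each buyer is absent with probability $q$, the seller's cluster tends to stop at a layer of width about $\ln n/\ln(1/q)$. This matches the bound on $\mathbb E[Y]$ in Lemma 2 over almost the whole relevant range of $q$.

*Proof.* Let $n$ be large, and put
$$\tau=\ln\ln n,\qquad G=\lfloor\ln n/\tau^2\rfloor,\qquad M=\lfloor n/(5G^2)\rfloor.$$

**The network.** A *gadget* consists of five buyers: a *bidder*, two *entries* and two *exits*. Gadgets are arranged in layers, and layers in blocks $f=G,G-1,\dots,1$, in this order from the seller. Block $f$ has $M$ layers of $f$ gadgets each. This uses at most $n$ buyers, and the rest are isolated.

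The seller names all entries of the first layer. Each entry names only her bidder. Each bidder names the four other members of her gadget. Each exit names all entries of the next layer, if there is one. The true network is the undirected graph underlying these arcs, so every bidder reports all her neighbors.

A bidder in the $\ell$-th layer overall has valuation $n^\ell m/k$ for $m$ items, and all other valuations are zero. Let $x_i=\mathbb E[\pi_i]/k$ at this profile. Then $\sum_ix_i\le1$.

**Each bidder needs a share of the stock.** Fix a bidder $i$ in layer $\ell$, and change the profile so that her two exits name nobody. By locality, her expected quantity is still $kx_i$.

In the changed profile, only her own gadget is reachable from $i$. If her valuation were zero, her Shapley contribution would be zero, and so would her utility. That type could report her actual valuation, so IC forces her expected payment to be nonnegative. Hence $u_i\le n^\ell x_i$.

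Call a gadget *passable* if $B_i$ contains its bidder, at least one of its entries and at least one of its exits. Let $E_i$ be the event that

- $t_s<t_i$ and every earlier layer has a passable gadget;
- $B_i$ contains an entry of $i$'s gadget and no bidder of layer $\ell$.

On $E_i$, the event $A_i$ occurs and $S_i$ contains no bidder from layer $\ell$ or later. By (1), $\phi_i\ge(n^\ell-n^{\ell-1})\Pr[E_i]$ in the changed profile. Fairness gives $x_i\ge\epsilon(1-1/n)\Pr[E_i]$. Summing over bidders,
$$1\ge\epsilon\,(1-1/n)\sum_i\Pr[E_i].\tag{5}$$

**Summing over a block.** Condition on $t_i=1-q$. Each earlier gadget independently fails to be passable with probability
$$b=1-(1-q)(1-q^2)^2,\qquad\text{where }q\le b\le q(1+2q).$$
Let $Q_f$ be the sum of $\Pr[E_i]$ over the bidders of block $f$. Summing a geometric series over its layers gives
$$Q_f=\int_0^1(1-q)(1-q^2)\Big[\prod_{g=f+1}^G(1-b^g)^M\Big]\big(1-(1-b^f)^M\big)\Big(\frac qb\Big)^{f}f\,\frac{dq}q.\tag{6}$$
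Restrict this integral to those $q$ for which $\ln(1/q)$ lies in
$$I_f=\Big[\frac{\ln M+\tau}{f+1},\ \frac{\ln M-\tau}f\Big].$$
All estimates below are uniform over $1\le f\le G$ and over this range.

Since $\ln M=(1-o(1))\ln n$ and $G\tau=o(\ln n)$, the interval is nonempty and
$$f\,|I_f|=\frac{\ln M-(2f+1)\tau}{f+1}=(1-o(1))\frac{\ln n}{f+1}.$$
On it, $\ln(1/q)\ge\ln M/(G+1)\ge(1-o(1))\tau^2$, while $G\le e^\tau$. So $Gq=o(1)$, and $b^g=(1+o(1))q^g$ for all $g\le G$.

We also have $Mq^{f+1}\le e^{-\tau}$ and $Mq^f\ge e^\tau$. Therefore
$$\prod_{g=f+1}^G(1-b^g)^M\ge1-M\sum_{g=f+1}^Gb^g=1-o(1),\qquad (1-b^f)^M\le e^{-Mq^f}=o(1).$$
Every factor before $f\,dq/q$ in (6) is thus $1-o(1)$ on the restricted range, and $Q_f\ge(1-o(1))f|I_f|$. It follows that
$$\sum_i\Pr[E_i]\ge(1-o(1))\ln n\sum_{f=1}^G\frac1{f+1}=(1-o(1))\ln n\ln\ln n.$$
Substituting in (5) completes the proof. ∎

## 4 Extension to Combinatorial Auctions

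Now let the $k$ items be distinct. True and reported valuations belong to a domain $\mathcal V$ of monotone set functions with $v(\emptyset)=0$. For a bundle $X$, let $P_S(X)$ be the decrease in $w(S)$ when $X$ is removed from the supply. The other definitions are unchanged.

A valuation is *gross substitutes* if, whenever a bundle is demanded and some item prices rise, its items with unchanged prices are contained in a bundle demanded at the new prices. We use two results of Ausubel and Milgrom (2002).

- **(a)** A valuation $v$ is gross substitutes if and only if its indirect utility $U(y)=\max_X\{v(X)-\sum_{l\in X}y_l\}$ is submodular on nonnegative price vectors.
- **(b)** If all valuations are gross substitutes, then $w$ is submodular.

**Theorem 4.** *Let $\mathcal V$ be a domain of monotone valuations on $k$ items.*

1. *If all valuations in $\mathcal V$ are gross substitutes, there is a sequential auction that is IC, IR and $\frac1{2+k\ln(n+1)(1+\ln\ln n)}$-SF.*
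2. *If $n\ge4$ and $\mathcal V$ contains all nonnegative additive valuations and a valuation that is not gross substitutes, then no IC sequential auction is $\epsilon$-SF for any $\epsilon>0$.*

*Proof of Part 1.* Run IDA with $\Lambda=1+k\ln(n+1)(1+\ln\ln n)$ and $\alpha=1/(1+\Lambda)$, and close the market at the first sale. A buyer with an offer receives a bundle maximizing $v'_i(X)-P_S(X)$, with ties resolved in favor of the empty bundle. She therefore buys only if $w(S+i)>w(S)$. The proof of Theorem 1 applies as it stands.

For each $W\subseteq N$ with $|W|\le k$, put into $\mathcal Z$ the indicator vector of $\{i:w(W+i)>w(W)\}$. Then $|\mathcal Z|\le(n+1)^k$. Given $C$, let $W$ be the set of winners in an efficient allocation within $C$, and let $z^C$ be its vector.

Since $w(W)=w(C)$, this vector vanishes on $C$. By (b), it equals $1$ at every $i$ with $w(C+i)>w(C)$. Lemma 2 with $c=0$ and $\gamma\to0$ gives
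$$\sum_i\Pr\big[A_i\text{ and }w(S_i+i)>w(S_i)\big]\le\Lambda.$$
The proof of Proposition 2 now applies with $\zeta(\pi_i)$ replaced by the indicator that $i$ buys. An open market has all items, so $u_i=\alpha\,\mathbb E[\mathbf 1_{A_i}(g_i+\rho_i)]$. Inequality (4) holds by (b). Hence $\alpha\phi_i\le u_i\le2\alpha\phi_i\le\phi_i$. ∎

*Proof of Part 2.* Let $v\in\mathcal V$ fail to be gross substitutes. A function on a finite product of intervals is submodular if it has decreasing differences in each pair of coordinates (Topkis 1978). So by (a) there are prices $y\ge0$, distinct items $d,d'$ and $\sigma,\sigma'>0$ with
$$U(y+\sigma\mathbf e_d+\sigma'\mathbf e_{d'})+U(y)>U(y+\sigma\mathbf e_d)+U(y+\sigma'\mathbf e_{d'}).\tag{7}$$

Consider the path $s,1,2,3,4$, with all neighbors reported. Buyer 1 has valuation $v$, and buyer 2 is additive with values $y$. Buyer 3 values only item $d$, at $\xi$. Buyer 4 values only item $d'$, at $\eta$.

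Write $P,P',P''$ for the values of $P_{\{1,2\}}$ at $\{d\}$, $\{d'\}$ and $\{d,d'\}$. By monotonicity, $P''\ge\max\{P,P'\}$. The welfare that buyers 3 and 4 add to the first two is
$$\Gamma(\xi,\eta)=\max\{0,\ \xi-P,\ \eta-P',\ \xi+\eta-P''\}.$$

The welfare of all four also equals $U(\tilde y)+\sum_l\tilde y_l$, where $\tilde y$ is the coordinatewise maximum of $y$ and $\xi\mathbf e_d+\eta\mathbf e_{d'}$. Thus (7) says that $\Gamma(\xi,\eta)>\Gamma(\xi,0)+\Gamma(0,\eta)$ at $\xi=y_d+\sigma$ and $\eta=y_{d'}+\sigma'$. This is impossible if $P''\ge P+P'$. Hence $\Delta=P+P'-P''$ lies in $(0,P]$. Put $\xi^*=P-\Delta/2$.

On $A_3$ we always have $S_3=\{1,2\}$, so (1) gives
$$\phi_3=\tfrac1{20}\Gamma(\xi,0)+\tfrac15\Gamma(\xi,\eta).$$

First let $\eta=0$. Every type $\xi\in[0,P]$ has contribution zero, and so has utility zero. If the report $\xi^*$ won item $d$ with probability $x>0$, type $P$ would gain $x\Delta/2$ by making it. So this report wins $d$ with probability zero. By locality, the same is true for every $\eta$.

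Now let $\eta=P'$. Type $\xi^*$ has contribution $\Delta/10$, and so must have positive utility. As she does not win $d$, this utility comes entirely from money. Type $0$ has contribution and utility zero, and gains by reporting $\xi^*$. This contradicts IC. ∎

For fixed $k$ and a domain containing the additive valuations, the order of the bound in Part 1 is optimal. To see this, apply Theorem 3 to buyers who all value only the same item.

## 5 Discussion

**The visiting order matters.** Suppose an IC and $\epsilon$-SF auction settles each buyer before collecting any bid from farther away. Take $\lfloor n/f\rfloor$ layers of $f=\lceil\log_2n\rceil$ buyers. Join the seller to the first layer and join consecutive layers completely. Sell one item, give one buyer in layer $\ell$ the value $2^\ell$, and give all others zero.

That buyer's winning probability is unchanged when all deeper values are set to zero. For her, $\Pr[A_i]\ge\int_{1/2}^1t\,(1-1/f)\,dt\ge3/16$. The argument for (5) shows that she must win with probability at least $3\epsilon/32$. Such an auction therefore has $\epsilon=O(\log n/n)$.

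**Comparison with PDA.** The advantage of IDA for large $k$ does not come from a loose analysis of PDA. Take a path $s,1,\dots,\ell$ and $k$ further neighbors of the seller, each wanting one item at a small value $\eta$. Buyer $\ell-1$ wants $k-1$ items at value $2$ each, and buyer $\ell$ wants one at value $1$. All other values are zero. Then $\phi_\ell\ge(1-\eta)\Pr[A_\ell]$.

PDA gives buyer $\ell$ her marginal welfare subject to earlier sales. This is at most $1$, and is zero once anyone other than $\ell-1$ has received an item. That happens whenever a small buyer comes after $s$ and before the last of $1,\dots,\ell-1$.

Given $A_\ell$, all small buyers precede $s$ with probability at most $1/(k+1)$, since the conditioning only lowers $t_s$. Each small buyer follows all of $1,\dots,\ell-1$ with probability at most $3/\ell$. Hence in PDA,
$$\frac{u_\ell}{\phi_\ell}\le\frac1{1-\eta}\Big(\frac1{k+1}+\frac{3k}\ell\Big).$$
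For $\ell=k^2$ this is $O(n^{-1/2})$. Letting $\ell\to\infty$ and $\eta\to0$ also shows that PDA's bound $1/(k+1)$ is tight for every $k$, which Gu et al. left open for $k\ge2$.

**Limitations.** IDA usually leaves most items unsold, and it may pay rewards when it sells nothing. Theorems 2 and 3 concern fairness among sequential auctions and say nothing about welfare or revenue. The profiles in Theorem 3 have some buyers who do not name all their neighbors, as Definition 1 permits. We do not know whether the factor $\ln\ln n$ remains if fairness is required only when everyone names all her neighbors in an undirected network. We also do not know whether the factor $k$ in Theorem 4 is necessary.

## References

Alaei, S. 2014. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing* 43(2).

Ausubel, L. M.; and Milgrom, P. R. 2002. Ascending auctions with package bidding. *Frontiers of Theoretical Economics* 1(1).

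Bei, X.; Lu, P.; Wu, X.; and Zhou, S. 2026. Fair division by contribution: A Shapley value perspective. arXiv:2606.16743.

Fang, Y.; Zhang, M.; Liu, J.; Khoussainov, B.; and Xiao, M. 2023. Multi-unit auction over a social network. arXiv:2302.08924.

Gu, Z.; Ge, Y.; Zhang, Y.; and Zhao, D. 2024. Fair diffusion auctions. arXiv:2410.18602.

Kesselheim, T.; Radke, K.; Tönnis, A.; and Vöcking, B. 2013. An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions. In *ESA*.

Li, B.; Hao, D.; Zhao, D.; and Zhou, T. 2017. Mechanism design in social networks. In *AAAI*.

Lindsay, L. 2018. Shapley value based pricing for auctions and exchanges. *Games and Economic Behavior* 108.

Liu, H.; Lian, X.; and Zhao, D. 2023. Diffusion multi-unit auctions with diminishing marginal utility buyers. arXiv:2201.08616.

Owen, G. 1972. Multilinear extensions of games. *Management Science* 18(5).

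Shapley, L. S. 1953. A value for $n$-person games. In *Contributions to the Theory of Games II*.

Topkis, D. M. 1978. Minimizing a submodular function on a lattice. *Operations Research* 26(2).

Wilkinson, D.; and Willemsen, J. F. 1983. Invasion percolation: A new form of percolation theory. *Journal of Physics A* 16(14).

Zhang, W.; Zhao, D.; and Zhang, Y. 2020. Incentivize diffusion with fair rewards. In *ECAI*. arXiv:1910.09268.

Zhang, X.; Li, Z.; Cao, Y.; Huang, Y.; and Wang, H. 2026. Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221.
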